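# A Polynomial-Time Approximation Scheme for the $P_0$-LCP on a Simplex by Smoothing Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear complementarity problem (LCP) truncated to the simplex $\{x\ge 0:\sum_i x_i\le R\}$, for a $P_0$ matrix $M$ of order $n$ with entries in $[-1,1]$. We give a smoothing continuation algorithm that solves this problem to accuracy $\varepsilon\le R$ in $O((8nR/\varepsilon)^{10R/\varepsilon})$ Newton steps. For rational data and fixed $R/\varepsilon$, it runs in polynomial time. The bound involves no nonsingularity constant, strict complementarity condition, or handicap. Under a boundedness condition, the output also solves the untruncated LCP to accuracy $\varepsilon$. The analysis rests on a dimension-free inequality of Gronwall type: $\|(I+MD)^{-1}\|_\infty\le(1+\exp(2\operatorname{tr}D))/2$ for every such $M$ and every nonnegative diagonal $D$. Under the Exponential Time Hypothesis for PPAD, the $P_0$ assumption cannot be dropped, and the boundedness condition cannot be replaced by the existence of a small solution.

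**Keywords** Linear complementarity problem, $P_0$ matrix, smoothing continuation algorithm, inverse Jacobian bound, polynomial-time approximation scheme.

**Mathematics Subject Classification:** 90C33, 65K05, 15A45, 68W25

## 1 Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$

We call $x\ge0$ an *$\varepsilon$-solution* of LCP$(M,q)$ if

$$(Mx+q)_i\ge-\varepsilon\ \text{ for all } i,\qquad (Mx+q)_i\le\varepsilon\ \text{ whenever } x_i>0 .$$

Equivalently, $x$ solves LCP$(M,q')$ exactly for some $q'$ with $\|q'-q\|_\infty\le\varepsilon$.

Let $e$ be the vector of ones and let $R>0$. The *truncated problem* TLCP$(M,q,R)$ asks for a pair $(x,t)$ such that

$$t\ge0,\qquad e^Tx\le R,\qquad t(R-e^Tx)=0,\qquad x\text{ solves LCP}(M,q+te). \tag{1.1}$$

These are the optimality conditions of the variational inequality for $Mx+q$ on the simplex $\{x\ge0:e^Tx\le R\}$; see Eaves [8]. If $x$ is only required to be an $\varepsilon$-solution of LCP$(M,q+te)$, we call $(x,t)$ an $\varepsilon$-solution of the truncated problem. Throughout, the data are scaled so that $\|M\|_{\max}:=\max_{i,j}|M_{ij}|\le1$.

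A matrix is a $P_0$ matrix if all its principal minors are nonnegative. It is a $P_*(\kappa)$ matrix if

$$x^TMx+4\kappa\sum_i\max\{0,x_i(Mx)_i\}\ge0\qquad\text{for all }x\in\Re^n .$$

The least such $\kappa\ge0$ is the *handicap* of $M$. The matrices of finite handicap form the class $P_*$, a proper subclass of $P_0$ [12]. Continuation algorithms are well defined on the whole class $P_0$, because their Newton matrices are then invertible. To count iterations, one must also know how large the inverses are. Three lines of work bear on this question.

The first concerns non-interior continuation. Burke and Xu [4] proved global linear convergence under a nondegeneracy condition that bounds the inverse Jacobians. They later gave iteration bounds for $P$ matrices in terms of a condition number of $M$ [5]. Zhao and Li [20] and Huang and Sun [10] obtained global convergence for the $P_0$-LCP from a boundedness condition near the trajectory. The linear rate in [10] additionally assumes a bound on the Newton directions, whose constant is not estimated. Dai, Diao, Liu, and Zhang [7] recently gave a polynomial smoothing Newton method for symmetric cone programs, which are monotone problems.

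The second concerns interior-point methods. Kojima, Megiddo, Noma, and Yoshise [12] solved the $P_*(\kappa)$-LCP in time polynomial in $\kappa$ and the input length, and showed that the general $P_0$-LCP is NP-complete. E.-Nagy and Végh [9] replaced the handicap by its infimum over positive row scalings. Ma, Végh, and Vladu [15] reduced the dependence to $\sqrt{1+\kappa}$. These bounds are infinite outside $P_*$. Passing to $M+\delta I$ makes them finite, but they can then be exponential in $n$ for fixed $\delta$ (Example 2.4).

The third concerns approximate equilibria of games. The sampling argument of Althöfer [2] and of Lipton, Markakis, and Mehta [14] gives an $\varepsilon$-solution of TLCP$(M,q,1)$ for any $M$ in time $n^{O(\varepsilon^{-2}\log n)}$. Rubinstein [17] proved that quasi-polynomial time is necessary for general games, under the Exponential Time Hypothesis for PPAD. Polynomial schemes are known when the sum of the payoff matrices has low rank or is sparse [1, 3, 11].

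We are not aware of a polynomial-time approximation scheme for all $P_0$ matrices, or even for all $P$ matrices. Starting from the setting of [10], we prove the following results.

- For a $P_0$ matrix with $\|M\|_{\max}\le1$ and a nonnegative diagonal matrix $D$,
$$\|(I+MD)^{-1}\|_\infty\le\tfrac12\big(1+\exp(2\operatorname{tr}D)\big).$$
The exponent is optimal up to the factor $2$.
- For every such $M$, every $q$, and $0<\varepsilon\le R$, a continuation algorithm finds an $\varepsilon$-solution of TLCP$(M,q,R)$ in $O((8nR/\varepsilon)^{10R/\varepsilon})$ iterations. Each iteration solves one linear system. For rational data and fixed $R/\varepsilon$, the running time is polynomial.
- Under Condition 5.1, a boundedness condition with radius $R$, the output is an $\varepsilon$-solution of LCP$(M,q)$ itself.
- Under the Exponential Time Hypothesis for PPAD, polynomial time is impossible if the $P_0$ assumption is removed. It is also impossible for the $P_0$-LCP if Condition 5.1 is replaced by the existence of a solution with $e^Tx\le R$.

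Section 2 introduces the reformulation and proves the matrix inequality. Section 3 states the algorithm. Sections 4 and 5 treat the truncated problem and the LCP, respectively. Section 6 examines the assumptions, and Section 7 contains closing remarks.

We write $\mathcal D$ for the set of nonnegative diagonal matrices of order $n$, and $D_i$ for the $i$th diagonal entry of $D\in\mathcal D$. For a matrix, $\|\cdot\|_\infty$ is the norm induced by the maximum norm. We put $\bar q:=\max\{0,-\min_iq_i\}$. The inequality $\|Mv\|_\infty\le\|v\|_1$, which follows from $\|M\|_{\max}\le1$, is used without comment.

## 2 The Smoothing Reformulation and Its Basic Properties

Fix a smoothing parameter $\mu>0$. We replace the complementarity relation between $x_i$ and the slack $s_i$ by

$$x_i=x_i(s):=\exp(-s_i/\mu),$$

and define $H:\Re\times\Re^n\to\Re^n$ by

$$H(t,s):=s-Mx(s)-q-te. \tag{2.1}$$

The algorithm keeps $\mu$ fixed and follows the zeros of $H$ as $t$ decreases. The shift $te$ is that of Lemke [13]. The exponential smoothing is the one that defines logit equilibria [16], whose branches were traced numerically by Turocy [19].

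The Jacobian of $H$ with respect to $s$ is $I+MD$, where

$$D=\operatorname{diag}(x(s))/\mu,\qquad \operatorname{tr}D=e^Tx(s)/\mu .$$

Thus $\operatorname{tr}D\le1/\mu$ whenever $e^Tx(s)\le1$. This is our reason for using exponential smoothing in place of the Chen–Harker–Kanzow–Smale function of [10].

We now bound the inverse Jacobian in terms of this trace. The first theorem needs only the absence of singular matrices up to a given trace.

**Theorem 2.1** *Let $\|M\|_{\max}\le1$ and $T>0$. Suppose that $I+MD$ is nonsingular for all $D\in\mathcal D$ with $\operatorname{tr}D\le T$. Let $\|b\|_\infty\le1$ and $y(D):=(I+MD)^{-1}b$. Then, for all $D\in\mathcal D$ with $\operatorname{tr}D<T$,*

$$\|y(D)\|_\infty\le1+\|Dy(D)\|_1 \tag{2.2}$$

*and*

$$1+2\|Dy(D)\|_1\le\frac{\exp(2T)-1}{\exp(2(T-\operatorname{tr}D))-1}. \tag{2.3}$$

**Proof.** Inequality (2.2) follows from $y=b-MDy$. To prove (2.3), put $w(m):=\exp(2(T-m))-1$ and consider

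$$G(\sigma,D):=\big(1+2\sigma^TDy(D)\big)\,w(\operatorname{tr}D)$$

for $\sigma\in\{-1,1\}^n$ and $D\in\mathcal D$ with $\operatorname{tr}D\le T$. This function is continuous on a compact set, so it has a maximizer $(\sigma,D)$. Since $G(\sigma,0)=w(0)$, it suffices to show that $D=0$.

Assume that $D\ne0$, and let $J:=\{k:D_k>0\}$. The maximum is at least $w(0)>0$, while $w(T)=0$. Hence $\operatorname{tr}D<T$. Write $y:=y(D)$ and $w:=w(\operatorname{tr}D)>0$. Maximality with respect to $\sigma$ gives $\sigma_ky_k=|y_k|$ for $k\in J$, so

$$F:=\sigma^TDy=\|Dy\|_1 .$$

(a) *Expansion at the maximizer.* Set

$$W:=(I+MD)^{-1}M,\qquad z^T:=\sigma^T-\sigma^TDW. \tag{2.4}$$

Let $V$ be a diagonal matrix supported on $J$. Then $D+\alpha V$ is admissible for all small $\alpha$ of either sign. The vector $y_\alpha:=y(D+\alpha V)$ satisfies $y_\alpha=y-\alpha WVy_\alpha$. Therefore

$$
\begin{aligned}
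\sigma^T(D+\alpha V)y_\alpha&=F+\alpha z^TVy_\alpha\\
&=F+\alpha z^TVy-\alpha^2z^TVWVy+O(\alpha^3).
\end{aligned}\tag{2.5}
$$

We also have

$$w(\operatorname{tr}(D+\alpha V))=w-2(w+1)(\operatorname{tr}V)\alpha+2(w+1)(\operatorname{tr}V)^2\alpha^2+O(\alpha^3). \tag{2.6}$$

(b) *The first-order condition.* Let $V$ have a single nonzero entry, equal to $1$, in a position $k\in J$. The coefficient of $\alpha$ in $G(\sigma,D+\alpha V)$ must vanish. This gives

$$z_ky_k=\lambda:=\frac{(1+2F)(w+1)}{w}>0\qquad\text{for all }k\in J. \tag{2.7}$$

In particular $y_k\ne0$ for $k\in J$, and so $F>0$.

(c) *A direction of positive curvature.* Now choose $V_k:=D_k|y_k|$ for all $k$. Then $\operatorname{tr}V=F$, and (2.7) gives $z^TV=\lambda\sigma^TD$. Put $S:=\sigma^TVy=\sum_kD_ky_k^2$. Using (2.4), we obtain

$$z^TVy=\lambda F,\qquad z^TVWVy=\lambda\sigma^TDWVy=\lambda(\sigma-z)^TVy=\lambda(S-\lambda F).$$

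By (2.5) and (2.6), the coefficient of $\alpha$ in $G(\sigma,D+\alpha V)$ is zero, and the coefficient of $\alpha^2$ is

$$2\lambda w(\lambda F-S)-4\lambda(w+1)F^2+2(1+2F)(w+1)F^2 .$$

Since $\lambda w=(1+2F)(w+1)$, this equals

$$2\lambda\big[F+w\big(F(1+F)-S\big)\big].$$

By (2.2), $S\le\|y\|_\infty F\le(1+F)F$. The coefficient is therefore at least $2\lambda F>0$, which contradicts maximality. Hence $D=0$. □

**Theorem 2.2** *Let $M$ be a $P_0$ matrix with $\|M\|_{\max}\le1$. Then, for every $D\in\mathcal D$, the matrix $I+MD$ is nonsingular and*

$$\|(I+MD)^{-1}\|_\infty\le\frac{1+\exp(2\operatorname{tr}D)}{2}. \tag{2.8}$$

**Proof.** Expansion in principal minors gives

$$\det(I+MD)=\sum_{J\subseteq\{1,\dots,n\}}\det(M_{JJ})\prod_{k\in J}D_k\ge1 .$$

So Theorem 2.1 applies for every $T>\operatorname{tr}D$. Letting $T\to\infty$ in (2.3) yields $1+2\|Dy(D)\|_1\le\exp(2\operatorname{tr}D)$. Now apply (2.2). □

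For strictly triangular $M$, a bound of this form is the discrete Gronwall inequality. That case shows that the exponential growth in (2.8) is unavoidable.

**Example 2.3** Let $M_{ij}=-1$ for $i>j$ and $M_{ij}=0$ otherwise, and let $D=(m/n)I$. The last component of $(I+MD)^{-1}e$ is $(1+m/n)^{n-1}$, which tends to $\exp(m)$ as $n\to\infty$.

It is essential that the exponent in (2.8) is linear in $m=\operatorname{tr}D$. Cramer's rule and Hadamard's inequality give only $\exp(O(m^2))$ for $m\ge1$. We will need $m$ of order $\log n$, and that weaker estimate would not improve on sampling.

The next example shows why the bounds based on the handicap do not give a polynomial scheme through regularization.

**Example 2.4** Take $n=3r+1$ indices $c_0,\dots,c_r$, $a_1,\dots,a_r$, $b_1,\dots,b_r$. Let the nonzero entries of $M$ be

$$M_{a_kc_{k-1}}=M_{c_ka_k}=M_{b_kc_k}=-1,\qquad M_{c_{k-1}b_k}=1\qquad(k=1,\dots,r).$$

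The only cycles in the digraph of $M$ are $r$ cycles of length four, each with product $-1$. Every term of every principal minor is thus nonnegative, and $M$ is a $P_0$ matrix.

Let $0<\delta<1$, and suppose that $\operatorname{diag}(\omega)(M+\delta I)$ is a $P_*(\kappa)$ matrix for some $\omega>0$. Along the path $c_0,a_1,c_1,\dots,a_r,c_r$, give $v$ the values $1,\delta^{-1},\dots,\delta^{1-2r},\delta^{-2r}/2$, and set $v=0$ elsewhere. The products $v_i((M+\delta I)v)_i$ equal $\delta$ at $c_0$, equal $-\delta^{1-4r}/4$ at $c_r$, and vanish at all other indices. Hence

$$1+4\kappa\ge(\omega_{c_r}/\omega_{c_0})\,\delta^{-4r}/4 .$$

The return path through the indices $b_k$, with suitable signs, gives the same inequality with $\omega_{c_0}$ and $\omega_{c_r}$ exchanged. Thus $1+4\kappa\ge\delta^{-4r}/4$ for every row scaling.

## 3 The Algorithm

A pair $(x,t)$ is an $\varepsilon$-solution of TLCP$(M,q,R)$ if and only if $(x/R,t/R)$ is an $(\varepsilon/R)$-solution of TLCP$(M,q/R,1)$. We therefore state the algorithm for $R=1$ and $\varepsilon\in(0,1]$. Rounding is included, so that all computed quantities are rational when the data are rational.

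**Algorithm 3.1** *(A Smoothing Continuation Algorithm)*

**Step 0 (Initialization)** Choose an integer $N\in[N_0,N_0+2]$, where $N_0:=(2/\varepsilon)\ln(8n/\varepsilon)$. Set

$$\mu:=\frac1N,\qquad K:=8^N,\qquad\beta:=\frac1{18N^2K^2},\qquad\eta:=\frac{\beta}{4N}.$$

Set $t_0:=\bar q+6$, $s^0:=q+t_0e$, and $k:=0$.

**Step 1 (Termination Test)** Compute a rational vector $x^k$ with

$$0\le x^k\le x(s^k),\qquad\|x(s^k)-x^k\|_1\le\eta .$$

If $t_k=0$ or $e^Tx^k\ge1-\eta$, go to Step 4.

**Step 2 (The Newton Step)** Set $t_{k+1}:=\max\{t_k-\beta,0\}$ and $D^k:=N\operatorname{diag}(x^k)$. Solve

$$(I+MD^k)\Delta s^k=Mx^k+q+t_{k+1}e-s^k. \tag{3.1}$$

**Step 3 (Update)** Obtain $h^k$ by rounding each component of $\Delta s^k$ down to a multiple of $\eta$. Set $s^{k+1}:=s^k+h^k$, increase $k$ by one, and go to Step 1.

**Step 4 (Output)** Set $\hat x_i:=x_i^k$ if $s_i^k\le\varepsilon/2$, and $\hat x_i:=0$ otherwise. If $e^Tx^k\ge1-\eta$, set $\bar x:=\hat x/e^T\hat x$; otherwise set $\bar x:=\hat x$. Return $(\bar x,t_k)$.

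Since $N\ge N_0$ and $\varepsilon\le1$, the parameters satisfy

$$N\ge5,\qquad N>4/\varepsilon,\qquad 8n\le\exp(N/2),\qquad N^2K^2\le128^N\le\exp(5N). \tag{3.2}$$

The following lemma shows that the Newton steps are well defined and that the iterates stay close to the trajectory.

**Lemma 3.2** *Let $M$ be a $P_0$ matrix with $\|M\|_{\max}\le1$. Then (3.1) has a unique solution whenever Step 2 is reached, and every iterate satisfies*

$$\|H(t_k,s^k)\|_\infty\le\beta,\qquad e^Tx(s^k)\le1+\varepsilon/8. \tag{3.3}$$

**Proof.** Since $s^0\ge6e$, it follows from (3.2) that

$$e^Tx(s^0)\le n\exp(-6N)\le\tfrac18\exp(-11N/2)\le\tfrac1{18}\exp(-5N)\le\beta .$$

As $H(t_0,s^0)=-Mx(s^0)$, this proves (3.3) for $k=0$.

Suppose that (3.3) holds for some $k$ and that Step 2 is reached. Then $e^Tx(s^k)\le e^Tx^k+\eta<1$, and $\operatorname{tr}D^k\le N$. By Theorem 2.2, the matrix $I+MD^k$ is nonsingular and

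$$\|(I+MD^k)^{-1}\|_\infty\le\exp(2N)\le K. \tag{3.4}$$

Put $g:=x(s^k)-x^k$. The right-hand side of (3.1) equals $-H(t_{k+1},s^k)-Mg$, so its norm is at most $2\beta+\eta$. Hence $\|h^k\|_\infty\le K(2\beta+\eta)+\eta\le3K\beta$, and

$$N\|h^k\|_\infty\le\theta:=\frac1{6NK},\qquad\theta^2=\frac\beta2 .$$

We have $x_i(s^{k+1})=x_i(s^k)\exp(-Nh_i^k)$. Therefore

$$e^Tx(s^{k+1})\le\exp(\theta)\le1+2\theta\le1+\varepsilon/8 .$$

Since $|\exp(-a)-1+a|\le a^2$ for $|a|\le1$, we can also write

$$x(s^{k+1})=x^k+g-D^kh^k-N\operatorname{diag}(g)h^k+\xi,\qquad\|\xi\|_1\le\theta^2 .$$

Substituting this into (2.1) and using (3.1), we obtain

$$H(t_{k+1},s^{k+1})=(I+MD^k)(h^k-\Delta s^k)-Mg+NM\operatorname{diag}(g)h^k-M\xi .$$

Consequently,

$$\|H(t_{k+1},s^{k+1})\|_\infty\le(1+N)\eta+\eta+\theta\eta+\frac\beta2\le2N\eta+\frac\beta2=\beta .$$

The lemma follows by induction. □

**Remark 3.3** (i) The analysis uses the $P_0$ property only through (3.4). By Theorem 2.1 with $T=N+1$, the inverse in (3.4) has norm at most $K$ as soon as $I+MD$ is nonsingular for all $D\in\mathcal D$ with $\operatorname{tr}D\le N+1$.

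(ii) Membership in $P_0$ need not be checked in advance. For any $M$ with $\|M\|_{\max}\le1$, one can test at each iteration whether $I+MD^k$ has an inverse of norm at most $K$. If the test always succeeds, the conclusions of Theorem 4.1 hold. If it fails, $D^k$ certifies that $M$ is not a $P_0$ matrix.

## 4 Complexity Analysis for the Truncated Problem

We can now prove the main result.

**Theorem 4.1** *Let $M$ be a $P_0$ matrix with $\|M\|_{\max}\le1$, let $q\in\Re^n$, and let $0<\varepsilon\le R$. Apply Algorithm 3.1 to $(M,q/R)$ with accuracy $\varepsilon/R$, and multiply its output by $R$. Then the following statements hold.*

*(i) The algorithm stops after $O\big((8nR/\varepsilon)^{10R/\varepsilon}\big)$ iterations, where the implied constant is absolute.*

*(ii) The result is an $\varepsilon$-solution of TLCP$(M,q,R)$.*

*(iii) For rational data, each iteration can be carried out in time polynomial in $R/\varepsilon$ and the input length.*

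**Proof.** We may assume that $R=1$.

(i) Suppose that Step 2 is reached at iteration $k$. Then $t_k>0$, so $t_k=\bar q+6-k\beta$. Moreover $e^Tx(s^k)<1$, which implies $s^k>0$.

We claim that $t_k>\bar q-2$. This is clear if $\bar q=0$. Otherwise choose $i$ with $q_i=-\bar q$. By (3.3),

$$0<s_i^k\le(Mx(s^k))_i+q_i+t_k+\beta<2-\bar q+t_k,$$

which proves the claim.

It follows that $k<8/\beta$. By (3.2), the number of Newton steps is at most

$$8/\beta=144N^2K^2\le144\exp(5N)\le144\exp(10)\,(8n/\varepsilon)^{10/\varepsilon}.$$

(ii) Let $k$ be the last index. The components of $x^k$ that are set to zero in Step 4 have sum at most $n\exp(-N\varepsilon/2)\le\varepsilon/8$. We distinguish two cases.

*Case 1.* Suppose that $e^Tx^k\ge1-\eta$. By (3.3),

$$0<1-\eta-\varepsilon/8\le e^T\hat x\le1+\varepsilon/8 .$$

Thus $\bar x$ is well defined, $e^T\bar x=1$, and $\|\bar x-\hat x\|_1=|1-e^T\hat x|\le\eta+\varepsilon/8$.

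*Case 2.* Suppose that $e^Tx^k<1-\eta$. Then $t_k=0$, $\bar x=\hat x$, and $e^T\bar x<1$.

In both cases the first three conditions in (1.1) hold, $\bar x\ge0$, and

$$\|\bar x-x(s^k)\|_1\le2\eta+\varepsilon/4 .$$

Let $\bar s:=M\bar x+q+t_ke$. By (3.3),

$$\|\bar s-s^k\|_\infty\le\beta+2\eta+\varepsilon/4\le\varepsilon/2 .$$

The bound $x_i(s^k)\le1+\varepsilon/8$ gives $s_i^k\ge-\varepsilon/8$, so $\bar s_i\ge-\varepsilon$ for all $i$. If $\bar x_i>0$, then $s_i^k\le\varepsilon/2$, so $\bar s_i\le\varepsilon$. Hence $\bar x$ is an $\varepsilon$-solution of LCP$(M,q+t_ke)$.

(iii) The numbers $1/\beta$ and $1/\eta$ are integers with $O(N)$ bits, and $t_k$ is either $t_0-k\beta$ or $0$. The components of $s^k-s^0$ are multiples of $\eta$. They have absolute value at most $10$, because

$$s^k-s^0=Mx(s^k)+(t_k-t_0)e+H(t_k,s^k)$$

and $t_0-t_k\le8$. Step 1 evaluates $n$ exponentials with arguments at most $1$. It suffices to approximate each from below, within $\eta/n$, by a nonnegative multiple of $\eta/(2n)$. This takes polynomial time. The system (3.1) then has rational entries of polynomial length and can be solved exactly in polynomial time. □

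**Corollary 4.2** *Consider a symmetric two-player game whose cost matrix $M$ is a rational $P_0$ matrix with $\|M\|_{\max}\le1$. For each fixed rational $\varepsilon\in(0,1]$, one can compute in polynomial time a mixed strategy $x$ such that every pure strategy in its support is within $2\varepsilon$ of a best response to $x$.*

**Proof.** Apply Theorem 4.1 with $q=-3e$ and $R=1$. The inequality $(Mx)_i-3+t\ge-\varepsilon$ forces $t\ge1$, and hence $e^Tx=1$. All components of $Mx$ are at least $3-t-\varepsilon$, and those in the support of $x$ are at most $3-t+\varepsilon$. □

## 5 Complexity Analysis for the $P_0$-LCP

To solve the LCP itself, we must exclude an output with $t>0$. The following condition does this.

**Condition 5.1** *For the given $R$ and $\varepsilon$, there is no $t>0$ for which LCP$(M,q+te)$ has an $\varepsilon$-solution with $e^Tx=R$.*

It holds, in particular, if all these $\varepsilon$-solutions satisfy $e^Tx<R$. It plays the role of the boundedness conditions in [10, 20]. Unlike them, it specifies the radius and concerns the whole range of the continuation parameter.

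**Theorem 5.2** *Let $M$ be a $P_0$ matrix with $\|M\|_{\max}\le1$, let $0<\varepsilon\le R$, and suppose that Condition 5.1 holds. Then Algorithm 3.1, applied as in Theorem 4.1, finds an $\varepsilon$-solution of LCP$(M,q)$ in $O((8nR/\varepsilon)^{10R/\varepsilon})$ iterations.*

**Proof.** Let $(x,t)$ be the output. If $t>0$, then $e^Tx=R$ by (1.1), contrary to Condition 5.1. Hence $t=0$. □

The next proposition gives a sufficient condition that involves only nonnegative vectors.

**Proposition 5.3** *Let $\gamma\in(0,1]$. Suppose that every nonzero $x\ge0$ has an index $i$ with*

$$x_i>0\qquad\text{and}\qquad(Mx)_i\ge\gamma\,e^Tx. \tag{5.1}$$

*Then Condition 5.1 holds for every $R\ge(\bar q+\varepsilon)/\gamma$.*

**Proof.** Let $x\ge0$, $e^Tx=R$, and $t>0$. For the index in (5.1), we have $x_i>0$ and

$$(Mx+q+te)_i\ge\gamma R-\bar q+t>\varepsilon .$$

So $x$ is not an $\varepsilon$-solution of LCP$(M,q+te)$. □

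**Corollary 5.4** *Let $M$ be a $P_0$ matrix with $\|M\|_{\max}\le1$ that satisfies (5.1). If $\|q\|_\infty\le1$ and $\varepsilon\in(0,1]$, then an $\varepsilon$-solution of LCP$(M,q)$ can be found in $O\big((16n/(\gamma\varepsilon))^{20/(\gamma\varepsilon)}\big)$ iterations.*

**Proof.** Take $R=2/\gamma$ in Proposition 5.3 and Theorem 5.2. □

**Remark 5.5** Property (5.1) holds whenever $x^TMx\ge\gamma(e^Tx)^2$ for all $x\ge0$, and in particular when all entries of $M$ lie in $[\gamma,1]$. It does not bound the handicap. For example,

$$M=\begin{bmatrix}1&1&1/2\\1&1&1\\1&1&1\end{bmatrix}$$

is a $P_0$ matrix that satisfies (5.1) with $\gamma=1/2$. For $v=(1,-1-3\delta,4\delta)^T$ we have $Mv=(-\delta,\delta,\delta)^T$. Letting $\delta\downarrow0$ shows that $M$ is not a $P_*$ matrix.

## 6 The Role of the Assumptions

We now show that neither assumption of Theorem 5.2 can simply be omitted. The Exponential Time Hypothesis for PPAD states that the End-of-a-Line problem requires time $2^{\tilde\Omega(\ell)}$ on instances of size $\ell$. We use the following result.

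**Theorem 6.1** (Rubinstein [17]) *There is a constant $\varepsilon_*>0$ such that, under the Exponential Time Hypothesis for PPAD, finding an $\varepsilon_*$-approximate Nash equilibrium of an $r\times r$ bimatrix game with payoffs in $[0,1]$ requires time $r^{\log^{1-o(1)}r}$.*

**Theorem 6.2** *Assume the Exponential Time Hypothesis for PPAD. There is a constant $\varepsilon_0>0$ such that no polynomial-time algorithm finds an $\varepsilon_0$-solution of LCP$(M,q)$ on either of the following classes of instances with $\|M\|_{\max}\le1$ and $\|q\|_\infty\le1$:*

*(i) instances that satisfy Condition 5.1 with $R=4$ and $\varepsilon=\varepsilon_0$, where $M$ need not be a $P_0$ matrix;*

*(ii) instances in which $M$ is a $P_0$ matrix and there is an exact solution with $e^Tx\le6$.*

*In particular, the truncated problem for general matrices has no polynomial-time approximation scheme.*

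**Proof.** Choose a positive rational $\varepsilon_0\le\min\{\varepsilon_*,1\}/72$.

(i) We use a standard symmetrization. Let $A,B\in[0,1]^{r\times r}$ be the cost matrices of a game, obtained by subtracting the payoffs from one. Let $E$ be the $r\times r$ matrix of ones, and set

$$M:=\frac13\begin{bmatrix}3E&E+A\\E+B^T&3E\end{bmatrix},\qquad q:=-e .$$

The entries of $M$ lie in $[1/3,1]$. By Proposition 5.3, Condition 5.1 holds with $R=4$ and $\varepsilon=\varepsilon_0$.

Let $(u,v)$ be an $\varepsilon$-solution with $\varepsilon\le2\varepsilon_0$, and put $a:=e^Tu$ and $b:=e^Tv$. The two blocks of the slack vector have components

$$a+\frac b3+\frac{(Av)_i}3-1\qquad\text{and}\qquad b+\frac a3+\frac{(B^Tu)_j}3-1 .$$

If $v\ne0$, some component of the second block is at most $\varepsilon$. Hence $b\le1+\varepsilon$ in every case. The first block gives $a+2b/3\ge1-\varepsilon$, so $a\ge(1-5\varepsilon)/3\ge1/6$. In the same way, $b\ge1/6$.

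If $u_i>0$, then $(Av)_i\le(Av)_{i'}+6\varepsilon$ for every $i'$. The analogous statement holds for $v$. Therefore $(u/a,v/b)$ is a $36\varepsilon$-approximate Nash equilibrium, and $36\varepsilon\le\varepsilon_*$. Theorem 6.1 now proves (i).

On these instances, an $\varepsilon_0$-solution of TLCP$(M,q,4)$ has $t=0$. This proves the last assertion of the theorem.

(ii) With the same matrix $M$, set

$$M':=\begin{bmatrix}0&0&0&0\\M&0&0&0\\M&-M&0&0\\-M&M&0&0\end{bmatrix},\qquad q':=\begin{bmatrix}0\\-e\\0\\0\end{bmatrix}.$$

The matrix $M'$ is strictly lower triangular, so it is a $P_0$ matrix. An LCP whose matrix has positive entries is always solvable [6]. Let $x^*$ solve LCP$(M,-e)$. By (5.1), $e^Tx^*\le3$. Then $(x^*,x^*,0,0)$ solves LCP$(M',q')$, and its components have sum at most $6$.

Conversely, let $(x,x',x'',x''')$ be an $\varepsilon_0$-solution of LCP$(M',q')$. The last two block rows give $\|M(x-x')\|_\infty\le\varepsilon_0$. The second block row then shows that $x'$ is a $2\varepsilon_0$-solution of LCP$(M,-e)$. By the proof of (i), it yields an $\varepsilon_*$-approximate Nash equilibrium. □

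## 7 Some Final Remarks

We close by relating the results to earlier work and stating what they leave open.

- The closest earlier estimate of the Newton matrix comes from Rump's theory of the sign-real spectral radius [18]. As shown in [15], it bounds the entries of $(I+A)^{-1}$, for a $P_0$ matrix $A$, after a diagonal similarity that depends on $A$. In [15], the spread of that similarity is controlled by the handicap. Theorem 2.2 bounds the inverse in a fixed norm and does not involve the handicap.
- Huang and Sun [10] obtain linear and superlinear rates under additional assumptions, with constants that depend on the instance. Theorem 4.1 is uniform over $P_0$ matrices with $\|M\|_{\max}\le1$, but its bound is exponential in $R/\varepsilon$. It gives neither a fully polynomial scheme nor a polynomial algorithm for the exact $P$-matrix LCP. The step length in Algorithm 3.1 was chosen for the proof and is too conservative for practical use.
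- Example 2.3 and Theorem 2.2 place the best constant in the exponent of (2.8) between $1$ and $2$. We do not know whether the Gronwall bound $\|(I+MD)^{-1}\|_\infty\le\exp(\operatorname{tr}D)$ holds for every $P_0$ matrix with $\|M\|_{\max}\le1$.
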